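# Bounding Omitted Variable Bias Using Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Foundation models make it possible to adjust a wage gap for entire career histories. But a fine-tuned representation keeps only part of a history, and the resulting bias is a covariance between what it omits about wage and what it omits about gender. Standard guarantees bound this covariance by a product of prediction errors, which may stay large at any realistic sample size. In this paper, we ask how much bias can come from errors that no model could have avoided. We treat the population as a draw from an arbitrary distribution under which the wage and gender mechanisms share at most $I$ nats of information. We first show that, for any fitted models, the expected bias is at most a constant times $\inf_m\{\ell(m)+(1+I)/m\}$. Here $\ell(m)$ is the largest reduction in held-out loss that $m$ more workers could provide. We then show that this bound is attained, up to a universal constant, for every finitely supported distribution of the omitted signal. Finally, we characterize the difficulty of estimating the gap. If the best achievable loss falls by at most $\Delta$ between $n$ and $3n$ workers, the worst-case error of the best estimator is $n^{-1/2}+\sqrt{I\Delta/n}+I/n$, up to constants and a factor $I^{o(1)}$ in the middle term. The rate depends on the slope of the learning curve and not on its level.

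---

Social scientists increasingly adjust for complicated variables by passing them through a foundation model. Vafa, Athey and Blei (2024) take this approach to the gender wage gap: they fine-tune a model of career histories on survey data and compare men and women with similar representations. They show that the omitted variable bias of a representation is a covariance between two residuals, one for wage and one for gender. Their asymptotic theory assumes that this covariance is $o_P(n^{-1/2})$.

This assumption allows both residuals to be large, which matters because a survey can teach a model only a small part of what there is to know about careers. But it leaves open why the covariance of two large residuals should be small. Their semi-synthetic experiments suggest a way to study the question. These experiments draw the population at random, from a model richer than the one being fitted, and they vary how much the wage and gender mechanisms share.

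In this paper, we ask what happens in every experiment of this kind. *Given how much the two mechanisms share, how much bias can come from the part of a history that no model could have learned?*

We find that the answer is determined by learning curves. Our first contribution is a bound that replaces each prediction error with the part of it that more data could remove. The rest of the error, however large, costs only the shared information divided by a sample size. The bound requires no smoothness, sparsity, or model class. Its proof rests on an entropy inequality for two dependent vectors of signs.

Our second contribution is a pair of converses. The bound is attained for every finitely supported distribution of the omitted signal, and no estimator of the wage gap can improve the exponent of the rate it implies.

## 1 Explaining Bias with Learning Curves

A worker is a triple $Z=(X,A,Y)$. The history $X$ has a fixed distribution $\nu$ on a countable set $\mathcal X$. The group label is $A=1$ for women and $A=0$ for men. The log-wage $Y$ is rescaled to lie in $[0,1]$. Write $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$, $e(x)=P(A=1\mid X=x)$, and $\pi=P(A=1)$. We assume overlap throughout: $\eta\le e\le1-\eta$ for a constant $\eta>0$. The target is the **unexplained wage gap**,
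$$\psi=\mathbb E[\mu_1(X)-\mu_0(X)\mid A=1].$$

Fine-tuning produces a model of male wages $\hat\mu:\mathcal X\to[0,1]$ and a propensity model $\hat e:\mathcal X\to[0,1-\eta]$. The augmented inverse probability weighted (AIPW) estimator evaluates them on held-out workers:
$$\hat\psi=\frac1{\sum_iA_i}\sum_i\left(A_i-\frac{(1-A_i)\hat e(X_i)}{1-\hat e(X_i)}\right)(Y_i-\hat\mu(X_i)).\tag{1}$$
We clip $\hat\psi$ to $[-1,1]$ and set it to zero if $\sum_iA_i=0$. Apart from sampling noise, its error is
$$B=\frac1\pi\int(\mu_0-\hat\mu)\,\frac{e-\hat e}{1-\hat e}\,d\nu.\tag{2}$$

Suppose both models are functions of a representation $\lambda(X)$. Its **omitted variable bias**, $\mathrm{OVB}(\lambda)$, is the gap adjusted for $\lambda(X)$ minus $\psi$. Then $B=\mathrm{OVB}(\lambda)$ whenever either model is exact as a function of the representation. In general, $B$ is the sum of the two terms controlled by the first two assumptions of Vafa et al. (2024, Theorem 1). Appendix A gives the derivation.

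### Wages and careers can share information

A population consists of two mechanisms. The wage mechanism $\omega$ is the conditional distribution of $Y$ given $(X,A)$, and the gender mechanism is $e$. We draw $(\omega,e)$ from a distribution $\Pi$ and then sample workers i.i.d. from the resulting population. From here on, expectations include the draw from $\Pi$. The **shared information** is the mutual information $I(\omega;e)$, in nats.

The distribution $\Pi$ describes what remains unknown after pretraining, and it may depend on the sample size. A fixed population is the special case where $\Pi$ is a point mass. Small shared information does not mean weak confounding, since the average wage and propensity functions under $\Pi$ can be closely aligned.

We measure fit by the held-out losses
$$L_Y(\hat\mu)=\mathbb E[(1-A)(Y-\hat\mu(X))^2],\qquad L_A(\hat e)=\mathbb E[(A-\hat e(X))^2].$$
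The **learnable errors** are
$$\ell_Y(m)=L_Y(\hat\mu)-\inf_{\tilde\mu}L_Y(\tilde\mu),\qquad \ell_A(m)=L_A(\hat e)-\inf_{\tilde e}L_A(\tilde e).$$
The infima range over all predictors built from $\Pi$, the fine-tuning data, and $m$ additional workers. Both quantities are nondecreasing in $m$. We write $\ell=\ell_Y+\ell_A$.

### Unlearnable errors cause little bias

Our main inequality applies to any fine-tuning method, including supervised, multi-task, and projection fine-tuning.

**Theorem 1.** *Assume the following:*

1. *The models $\hat\mu$ and $\hat e$ are functions of a fixed number of workers and an independent random seed.*
2. *The shared information is at most $I$.*

*Then, for all positive integers $m_Y$ and $m_A$,*
$$\mathbb E|B|\le\frac8{\eta^3}\cdot\frac{3I+4+m_Y\,\ell_Y(m_Y)+m_A\,\ell_A(m_A)}{\sqrt{m_Ym_A}}.$$
*In particular,*
$$\mathbb E|B|\le\frac8{\eta^3}\inf_{m\ge1}\left\{\ell(m)+\frac{3I+4}m\right\}.\tag{3}$$

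The usual product bound is one end of this family. Each learnable error is at most the corresponding mean squared error. Sending $m_Y,m_A\to\infty$ at the best ratio therefore gives, for finite $I$, a constant times $(\mathbb E\|\hat\mu-\mu_0\|^2\,\mathbb E\|\hat e-e\|^2)^{1/2}$.

A finite $m$ can give much more. Suppose $n$ additional workers would reduce the losses by only $O(1/n)$. Then the bias is $O((1+I)/n)$, even if both models miss a constant fraction of the signal. It is negligible for root-$n$ estimation until the mechanisms share about $\sqrt n$ nats.

The proof interleaves noisy wage residuals and noisy gender residuals in a single sequence of signs. If the residuals are aligned, each source makes the sequence look more like the other. Unless shared information pays for the alignment, the sequence must then be far from fair coin flips. But it cannot be farther from coin flips than its two sources are jointly, and their distance is controlled by what can be learned. Appendix B makes this argument precise.

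### The slope of the learning curve sets the rate

Let $L(k)$ be the total loss $L_Y+L_A$ of a fine-tuning method trained on $k$ workers. Let $L^*(k)$ be the smallest possible total loss, which is attained by the posterior predictive means under $\Pi$. Define the method's **drop** and **regret** by
$$\Delta=\max_{n\le j\le k\le3n}\{L(j)-L(k)\},\qquad R=\sum_{k=n}^{3n-1}\{L(k)-L^*(k)\}.$$
A learning curve can fall abruptly, so we randomize the size of the fine-tuning sample.

**Theorem 2.** *Assume the following:*

1. *The models are fine-tuned on $K$ workers, where $K$ is drawn independently and uniformly from $\{n,\dots,2n-1\}$.*
2. *The estimator (1) is evaluated on $n$ other workers.*
3. *The shared information is at most $I$.*

*Then, for a constant $C$ that depends only on $\eta$,*
$$\mathbb E|B|\le C\left\{\sqrt{\frac{(1+I)\Delta}n}+\frac{1+I+R}n\right\},\qquad \mathbb E|\hat\psi-\psi|\le\mathbb E|B|+\frac C{\sqrt n}.$$

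Thus $B=o_P(n^{-1/2})$ if $(1+I)\Delta\to0$ and $I+R=o(\sqrt n)$. The regret compares a method with the best predictor that has the same data. Neither $R$ nor $\Delta$ compares it with the truth.

For example, suppose $R=0$ and $L(k)=L_\infty+k^{-a}$ over the relevant range, with $a>0$. The floor $L_\infty$ may lie far above the loss of the true functions. The bias is still negligible whenever $I=o(n^{\min(a,1/2)})$. When the two tasks are equally hard, the product bound would require $a>1/2$ and no such floor.

Shared structure that can be written down may be charged to $R$ instead of $I$. Suppose a shared network $w$ ranges over a countable set with weights $\rho(w)$, and the mechanisms have distribution $\Pi_w$ given $w$. Consider an idealized multi-task ensemble that reports the predictive means under $\sum_w\rho(w)\Pi_w$. For every fixed true $w$, Theorem 2 applies with $\Pi=\Pi_w$ and
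$$R\le\tfrac12\log(1/\rho(w)).\tag{4}$$
In this case $I$ counts only what the mechanisms share beyond $w$. Appendix C proves Theorem 2 and Equation 4.

### Relationship to earlier bounds

The product bound underlies double machine learning (Chernozhukov et al., 2018) and sensitivity analysis for omitted variables (Chernozhukov et al., 2022). It is optimal when only the sizes of the two errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Recent estimators improve on it by removing the first-order stochastic error of a model class (Gu et al., 2026) or the errors inside a working space (Chernozhukov and Shi, 2026). Their guarantees still charge for error outside the class or space. Theorem 1 controls that error too, in exchange for averaging over populations.

Averaging of this kind has a long history. Robins and Ritov (1997) show that methods based on independent priors for the two mechanisms can fail in the worst case. Ritov et al. (2014) observe that such failures can have negligible prior probability, and they prove a root-$n$ version of Doob's theorem. Our subject is dependent mechanisms, and the rate at which dependence turns into bias. Measuring dependence between mechanisms by information follows Janzing and Schölkopf (2010).

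Mutual information also bounds bias in adaptive data analysis (Russo and Zou, 2016; Xu and Raginsky, 2017). Those bounds rely on sub-Gaussian tails and have the form $\sqrt{I/n}$. We assume no concentration under $\Pi$, and on a flat learning curve we obtain the square of that rate. Related trade-offs between correlation and information appear in Hadar et al. (2019) and Liu (2023).

Our proofs use an inequality of Samorodnitsky (2016). The randomized sample size is borrowed from Montanari (2008) and Raghavendra and Tan (2012).

## 2 Lower Bounds

### 2.1 The bias bound is attained for every signal

Equation 3 might be tight only for a few special distributions. We show that it is tight for all of them, in the following sense.

**Theorem 3.** *Let $h:\mathcal X\to[-1,1]$ be a random function with finitely many possible values, each satisfying $\int h\,d\nu=0$. Let $I\ge1$. There is a coupling of $h$ with an identically distributed $h'$ such that the population*
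$$A\mid X\sim\mathrm{Bern}\!\left(\tfrac12+\tfrac14h'(X)\right),\qquad Y\mid X,A\sim\mathrm{Bern}\!\left(\tfrac12+\tfrac14h(X)\right)$$
*has shared information at most $I$, and the constant representation $\lambda$, with $\hat\mu=\hat e=\frac12$, satisfies*
$$\mathbb E[B]=\mathbb E[\mathrm{OVB}(\lambda)]\ge\frac1{24}\inf_{m\ge1}\left\{\ell(m)+\frac Im\right\}.$$

These populations satisfy overlap with $\eta=1/4$, so the two bounds match up to a universal constant. The omitted signal may be a sparse function, a random code, or a random transformer. Its structure affects the worst-case bias only through how quickly it can be learned. Appendix D contains the proof.

### 2.2 No estimator has a better exponent

A different estimator might correct the bias. To assess this possibility, fix $\eta=1/4$ and define
$$\mathcal M(n,I,\Delta)=\sup_{\nu,\Pi}\ \inf_{\tilde\psi}\ \mathbb E|\tilde\psi-\psi|.$$
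The supremum is over all $\nu$ and $\Pi$ with shared information at most $I$ and $L^*(n)-L^*(3n)\le\Delta$. The estimator $\tilde\psi$ uses $3n$ workers and may depend on both $\nu$ and $\Pi$.

**Theorem 4.** *There are universal constants $c,C>0$ such that, for $1\le I\le n$ and $1/n\le\Delta\le1$,*
$$c\left\{\frac1{\sqrt n}+\exp\!\big(-3\sqrt{\log I}\big)\sqrt{\frac{I\Delta}n}+\frac In\right\}\le\mathcal M(n,I,\Delta)\le C\left\{\frac1{\sqrt n}+\sqrt{\frac{I\Delta}n}+\frac In\right\}.$$

If $\Delta=n^{-a}$ and $I=n^b$ with $a,b\in[0,1]$, then $\mathcal M=n^{-r+o(1)}$, where
$$r=\min\left\{\frac12,\ \frac{1+a-b}2,\ 1-b\right\}.$$
Root-$n$ estimation is possible over this class if and only if $b\le\min(a,1/2)$. The lower bound lets the estimator know $\nu$, so additional unlabeled histories cannot change the exponent.

The proof is in Appendix E. It adapts the moment-matching approach of Robins et al. (2009) and Zeng et al. (2024) to nearly independent mechanisms, and it uses a second-moment calculation in the style of Ingster and Suslina (2003).

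## 3 Discussion

We studied the bias left when a representation omits much of what determines wage and gender. We showed that it is governed by how much of the omitted signal more data could reveal and by how much information the two mechanisms share. Two models with the same held-out $R^2$ can therefore have very different worst-case biases. This is a reason to report learning curves alongside estimated wage gaps.

The results have limits. They are averages over $\Pi$, and they assume bounded wages, strict overlap, and independent workers. The shared information cannot be estimated from one population, so it acts as a sensitivity parameter. A flat empirical curve is also not a certificate, because a poor method can have a flat curve and large regret. Finally, the two sides of Theorem 4 differ by a factor $\exp(3\sqrt{\log I})$ in the middle term, and we have not closed this gap.

## A Bias Derivation

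Condition on the population and the fitted models, and let $\varphi_i$ be the summand in (1). Since $e-(1-e)\hat e/(1-\hat e)=(e-\hat e)/(1-\hat e)$,
$$\mathbb E[\varphi_i]=\int\left\{e(\mu_1-\mu_0)+\frac{e-\hat e}{1-\hat e}(\mu_0-\hat\mu)\right\}d\nu=\pi(\psi+B).$$

If both models are functions of $\lambda(X)$, the same calculation applies with $\lambda(X)$ in place of $X$. Equating the two expressions gives $B=\mathrm{OVB}(\lambda)+B_\lambda$. Here $B_\lambda$ is (2) with $\mu_0$ and $e$ replaced by $\mathbb E[Y\mid\lambda(X),A=0]$ and $P(A=1\mid\lambda(X))$. It vanishes if either model is exact given $\lambda$.

Let bars denote averages over $n$ held-out workers. We have $\bar A|\hat\psi-\psi|\le|\bar\varphi-\bar A\psi|$ and $|\hat\psi-\psi|\le2$. Therefore
$$\pi|\hat\psi-\psi|\le|\bar\varphi-\bar A\psi|+2|\bar A-\pi|.$$
The variables $\varphi_i-A_i\psi$ are i.i.d. with mean $\pi B$, and they are bounded by $1+1/\eta$. Bounding the fluctuations by standard deviations and removing the conditioning gives
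$$\mathbb E|\hat\psi-\psi|\le\mathbb E|B|+C/\sqrt n.\tag{5}$$

## B Proof of Theorem 1

For a random vector $\sigma\in\{\pm1\}^N$, write $D(\sigma)=N\log2-H(\sigma)$ for its KL divergence from the uniform distribution. Similarly, write $D(\sigma\mid V)=N\log2-H(\sigma\mid V)$. Conditioning can only increase $D$. For $a\in[0,1]$, let $\sigma^a$ be the result of multiplying each coordinate by an independent sign with mean $a$.

We use the following result (Samorodnitsky, 2016, Corollary 1.9 of the arXiv version). If a random set $U$ contains each coordinate independently with probability $a^2$, then for every distribution of $\sigma$,
$$D(\sigma^a)\le\mathbb E_U\,D(\sigma_U).\tag{6}$$

**Lemma 1.** *For any joint distribution of $\sigma,\tau\in\{\pm1\}^N$ and any $a,b\in[0,\frac12]$,*
$$\frac{ab}4\,\mathbb E\sum_i\sigma_i\tau_i\le2I(\sigma;\tau)+D(\sigma^a)+D(\tau^b)+\frac{Na^2b^2}8.$$

*Proof.* Generate $\sigma^a$ and $\tau^b$ with independent noise. Let $S_i$ equal $\sigma_i^a$ or $\tau_i^b$ according to independent fair coins. This operation maps a uniform pair of vectors to a uniform vector. By data processing,
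$$D(S)\le D(\sigma^a,\tau^b)\le D(\sigma^a)+D(\tau^b)+I(\sigma;\tau).\tag{7}$$

Put $u=a\sigma/2$, $v=b\tau/2$, and $p_u(s)=\prod_i(1+u_is_i)$. Given $(\sigma,\tau)$, the vector $S$ has density $p_{u+v}$ relative to the uniform distribution. Define $\Lambda_1(s)=\mathbb E\,p_u(s)$ and $\Lambda_2(s)=\mathbb E\,p_v(s)$. Both are densities, so Gibbs' inequality gives $\mathbb E\log\Lambda_j(S)\le D(S)$.

Compare the joint distribution $P$ of $(\sigma,\tau,S)$ with the probability distribution
$$Q(\sigma,\tau,s)=P(s)\cdot\frac{P(\sigma)p_u(s)}{\Lambda_1(s)}\cdot\frac{P(\tau)p_v(s)}{\Lambda_2(s)}.$$
We have
$$0\le\mathrm{KL}(P\|Q)=I(\sigma;\tau)-\mathbb E\log\frac{p_u(S)p_v(S)}{p_{u+v}(S)}+\mathbb E\log\Lambda_1(S)+\mathbb E\log\Lambda_2(S)-D(S).$$
It follows that
$$\mathbb E\log\frac{p_u(S)p_v(S)}{p_{u+v}(S)}\le I(\sigma;\tau)+D(S).\tag{8}$$

The logarithm in (8) equals $\sum_i\log(1+t_i)$, where $t_i=u_iv_i/(1+(u_i+v_i)S_i)$. Since $|u_i|,|v_i|\le1/4$, we have $|t_i|\le1/8$, and so $\log(1+t_i)\ge t_i-t_i^2$. Given $(\sigma,\tau)$, summing over the two values of $S_i$ gives $\mathbb Et_i=u_iv_i$ and $\mathbb Et_i^2\le2u_i^2v_i^2$. The left side of (8) is therefore at least $\frac{ab}4\mathbb E\sum_i\sigma_i\tau_i-Na^2b^2/8$. Combining this with (7) completes the proof. ∎

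We next pass from vectors to functions. Write $\langle F,G\rangle=\int FG\,d\nu$. For a random function $F:\mathcal X\to[-1,1]$, draw $X_1,X_2,\ldots$ i.i.d. from $\nu$, independently of $F$. Then draw conditionally independent signs $\sigma_i$ with means $F(X_i)$. Define $D_m(F)=D(\sigma_{1:m}\mid X_{1:m})$.

**Lemma 2.** *For any jointly distributed $F,G:\mathcal X\to[-1,1]$ and positive integers $m_1,m_2$,*
$$\frac{\sqrt{m_1m_2}}8\,\mathbb E|\langle F,G\rangle|\le2I(F;G)+D_{m_1}(F)+D_{m_2}(G)+4.$$

*Proof.* Take $N$ large. At the same histories $X_{1:N}$, draw conditionally independent signs $\sigma$ for $F$ and $\tau$ for $G$. Then
$$\mathbb E\sum_i\sigma_i\tau_i=N\,\mathbb E\langle F,G\rangle,\qquad I(\sigma;\tau\mid X_{1:N})\le I(F;G).$$
Apply Lemma 1 conditionally on $X_{1:N}$, with $a^2=m_1/(2N)$ and $b^2=m_2/(2N)$.

By (6), $D(\sigma^a\mid X_{1:N})\le\mathbb E\,D_{|U|}(F)$. Here $|U|$ has mean $m_1/2$ and variance at most $m_1/2$. The inequality $(x-t)_+\le x^2/(4t)$, with $x=|U|-m_1/2$ and $t=m_1/2$, gives $\mathbb E(|U|-m_1)_+\le1/4$. The increments of $j\mapsto D_j(F)$ lie in $[0,\log2]$, so
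$$D(\sigma^a\mid X_{1:N})\le D_{m_1}(F)+\tfrac14\log2.$$
The same argument applies to $G$. Since $Na^2b^2\to0$ as $N\to\infty$,
$$\frac{\sqrt{m_1m_2}}8\,\mathbb E\langle F,G\rangle\le2I(F;G)+D_{m_1}(F)+D_{m_2}(G)+\tfrac12\log2.$$

Finally, let $s\in\{\pm1\}$ be the sign of $\langle F,G\rangle$, and apply this inequality to $(F,sG)$ conditionally on $s$. Conditioning on a binary variable raises each of $I(F;G)$, $D_{m_1}(F)$, and $D_{m_2}(G)$ by at most $\log2$. The additive constant becomes $\frac92\log2<4$. ∎

*Proof of Theorem 1.* Let $\mathcal T$ contain the fine-tuning data and the seed. Set
$$F=\eta(\mu_0-\hat\mu),\qquad G=\eta\,\frac{e-\hat e}{1-\hat e}.$$
Both functions are bounded by one, and $|B|\le\eta^{-3}|\langle F,G\rangle|$. We apply Lemma 2 conditionally on $\mathcal T$ and average. It remains to bound the three terms on its right side.

Below, $Z_1,\dots,Z_m$ are additional workers, with histories $\mathbf X$ and group labels $\mathbf A$. We write $Z_{-i}$ for all of these workers except the $i$th.

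**Shared information.** If $V$ is independent of $\omega$ given $(e,W)$, then
$$I(\omega;e\mid W,V)\le I(\omega;e,V\mid W)=I(\omega;e\mid W).$$
The same holds with the roles of $\omega$ and $e$ exchanged. Reveal, in order, the seed, the fine-tuning histories and group labels, the fine-tuning wages, and $(\mathbf X,\mathbf A)$. Given the earlier steps, each step depends on at most one mechanism. Hence
$$I(\omega;e\mid\mathcal T,\mathbf X,\mathbf A)\le I(\omega;e\mid\mathcal T)\le I.\tag{9}$$
Given $\mathcal T$, the function $F$ is determined by $\omega$, and $G$ is determined by $e$. So $I(F;G\mid\mathcal T)\le I$.

**Gender.** Take $m=m_A$. Draw conditionally independent signs $\tau_i$ with means $\eta(A_i-\hat e(X_i))/(1-\hat e(X_i))$. Given the population, $\mathcal T$, and $\mathbf X$, they are independent with means $G(X_i)$.

A sign with mean $t$ has KL divergence at most $t^2$ from a fair coin. By the chain rule and Jensen's inequality,
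$$D(\tau\mid\mathcal T,\mathbf X)\le\sum_{i=1}^m\mathbb E\Big[\mathbb E[A_i-\hat e(X_i)\mid\mathcal T,Z_{-i},X_i]^2\Big]=m\,\ell_A(m-1)\le m\,\ell_A(m).$$
The equality holds because the conditional mean minimizes squared loss.

**Wage.** Take $m=m_Y$. Draw conditionally independent signs $\xi_i$ with means $(1-A_i)(Y_i-\hat\mu(X_i))$. The preceding argument, now also conditioning on $\mathbf A$, gives
$$D(\xi\mid\mathcal T,\mathbf X,\mathbf A)\le m\,\ell_Y(m).$$
Draw further conditionally independent signs $\zeta_i$ with means $\eta/(1-e(X_i))$, and put $\sigma_i=\xi_i\zeta_i$. Given the population, $\mathcal T$, and $\mathbf X$, the $\sigma_i$ are independent with means $F(X_i)$. Conditioning on $(\mathbf A,e,\zeta)$ yields
$$\begin{aligned}D(\sigma\mid\mathcal T,\mathbf X)&\le D(\xi\mid\mathcal T,\mathbf X,\mathbf A,e)\\&=D(\xi\mid\mathcal T,\mathbf X,\mathbf A)+I(\xi;e\mid\mathcal T,\mathbf X,\mathbf A)\\&\le m\,\ell_Y(m)+I.\end{aligned}$$
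The last step uses (9) and the independence of $\xi$ and $e$ given $(\omega,\mathcal T,\mathbf X,\mathbf A)$. Substituting the three bounds into Lemma 2 proves the theorem. ∎

## C Proof of Theorem 2

Fix $1\le m\le n$. Given $K=k$, the learnable error is $\ell(m)=L(k)-L^*(k+m)$. Add and subtract $L(k+m)$, and average over $k$. The first part telescopes, so the average is at most
$$\frac1n\sum_{i=0}^{m-1}\{L(n+i)-L(2n+i)\}+\frac Rn\le\frac{m\Delta+R}n.$$
With $I'=3I+4$, Theorem 1 gives
$$\mathbb E|B|\le\frac8{\eta^3}\left\{\frac{I'}m+\frac{m\Delta+R}n\right\}.$$
Let $x=\sqrt{I'n/\Delta}$, which is at least one because $\Delta\le2$. Choose $m=\lceil x\rceil$ if $x\le n$, and $m=n$ otherwise. In both cases the braces are at most $3\sqrt{I'\Delta/n}+(I'+R)/n$. The second claim is (5). ∎

The next standard lemma gives (4), and we use it again for the lower bounds.

**Lemma 3.** *Let $\mathsf P$ and $\mathsf P'$ be the distributions of $N$ workers when the population is drawn from $\Pi$ and $\Pi'$. Let $L'(j)$ be the total loss, under $\Pi$, of the predictive means computed from $\Pi'$ and $j$ workers. Then*
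$$2\sum_{j=0}^{N-1}\{L'(j)-L^*(j)\}\le\mathrm{KL}(\mathsf P\|\mathsf P').$$

*Proof.* Expand the divergence by the chain rule, revealing $X$, $A$, and $Y$ for each worker in turn. By Pinsker's inequality, the divergence between two distributions on $[0,1]$ is at least twice the squared difference of their means. Apply this to the group labels and the male wages, and drop the other terms. For worker $j+1$, the expected squared differences sum to $L'(j)-L^*(j)$. ∎

If $\Pi=\Pi_w$ and $\Pi'$ is the mixture over networks, then $\mathsf P'\ge\rho(w)\mathsf P$. The divergence is thus at most $\log(1/\rho(w))$, which proves (4).

## D Proof of Theorem 3

Choose a coupling that maximizes $\mathbb E\langle h,h'\rangle$ subject to $I(h;h')\le I$, and call the maximum $V$. In the resulting population $\pi=\hat e=1/2$, so Appendix A gives $B=\mathrm{OVB}(\lambda)=\langle h,h'\rangle/4$. Let $\Psi=\inf_m\{\ell(m)+I/m\}$. We must show that $\Psi\le6V$.

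With the marginals fixed, mutual information is convex and continuous in the coupling. The independent coupling is strictly feasible. Lagrange duality therefore gives
$$V=\inf_{t>0}\frac{I+\Phi(t)}t,\qquad\Phi(t)=\max_{\text{couplings}}\{t\,\mathbb E\langle h,h'\rangle-I(h;h')\}.\tag{10}$$
The independent coupling shows that $\Phi\ge0$ on $[0,\infty)$. Since $\Phi$ is convex and $\Phi(0)=0$, it is nondecreasing there.

**Step 1: $\Phi(m)\ge D_m(h)$.** By Sinkhorn (1967), a positive matrix can be scaled by rows and columns to have any prescribed positive marginals with equal totals. The scalings are unique up to a constant factor. By symmetry, there is then a positive function $u$ such that
$$u(h)u(h')\exp(m\langle h,h'\rangle)$$
is the density of a coupling relative to the independent one. Evaluating the objective at this coupling gives $\Phi(m)\ge-2\,\mathbb E\log u(h)$.

Let $\mathbb E_0$ average over $m$ histories with fair signs. Put $p_h=\prod_{i\le m}(1+\sigma_ih(X_i))$, and average over $h$ to define $q=\mathbb E_h[p_h]$ and $\Lambda=\mathbb E_h[u(h)p_h]$. With $h$ and $h'$ independent,
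$$\mathbb E_0\Lambda^2=\mathbb E\big[u(h)u(h')(1+\langle h,h'\rangle)^m\big]\le1.$$
Let $\mathbb E_q$ denote expectation under the density $q$, so that $\mathbb E_q\log q=D_m(h)$. The ratio $\Lambda/q$ is the posterior mean of $u(h)$. Two applications of Jensen's inequality give
$$0\ge\mathbb E_q\log\frac{\Lambda^2}q=2\,\mathbb E_q\log\frac\Lambda q+D_m(h)\ge2\,\mathbb E\log u(h)+D_m(h).$$
This proves the claim.

**Step 2: bounding the learnable error.** Return to the coupling that attains $V$, and consider $2m$ workers. Coded as signs, their wages and group labels have means $h(X_i)/2$ and $h'(X_i)/2$. These are noisy versions of the signs that define $D_{2m}(h)$. Given the histories, their joint divergence from fair coins is therefore at most $2D_{2m}(h)+I$.

Apply Lemma 3 with $\Pi'$ concentrated on the fair-coin population, and keep the terms $j=m,\dots,2m-1$. This gives $2m\,\ell(m)\le2D_{2m}(h)+I$. By Step 1,
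$$\Psi\le\frac3{2m}\{I+\Phi(2m)\}.$$
For $t\ge2$, take $m=\lfloor t/2\rfloor\ge t/4$ to obtain $\Psi\le6(I+\Phi(t))/t$. For $t<2$, the same inequality follows from $\Psi\le I+\ell(1)\le I+1/8\le3I$. Equation 10 completes the proof. ∎

## E Proof of Theorem 4

For the upper bound, apply Theorem 2 to the predictive means under $\Pi$. Their regret is zero and their drop is $L^*(n)-L^*(3n)$.

For the lower bound, we treat the three terms separately. Each construction mixes two distributions of populations with equal weights, and all wages are binary.

We use Le Cam's argument in the following form. Suppose the two data distributions are within total variation $1/2$. Suppose a target has means $t_1$ and $t_2$ under the two components, with standard deviation at most $s$ under each. Then every estimator $\tilde t$ has average absolute error at least
$$\tfrac12\big(\mathbb E_1|\tilde t-t_1|+\mathbb E_2|\tilde t-t_2|\big)-s\ \ge\ \tfrac14|t_1-t_2|-s.\tag{11}$$

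### The term $n^{-1/2}$

Fix $e=\mu_0=1/2$, and let $\mu_1$ equal $1/2$ or $1/2+1/(8\sqrt n)$. The shared information and the drop are both zero. The divergence for $3n$ workers is at most $3/16$. Pinsker's inequality and (11) give
$$\mathcal M\ge\frac1{32\sqrt n}.\tag{12}$$

In the remaining constructions $\mu_1=1/2$. Write $p=1-e$ and $q=p\mu_0$. The likelihood of one worker is affine in $(p,q)$, while
$$\pi\psi=\int\left(\frac{1-p}2+q-\frac qp\right)d\nu.\tag{13}$$

### The term $I/n$

By (12), we may assume $I\ge6$. Let $M=\lceil\exp(I)\rceil$ and $\epsilon^2=I/(12n)$, and let $\nu$ be uniform on $\{\pm1\}^M$. The first component is the fair-coin population, with $p=1/2$ and $q=1/4$. The second draws a coordinate $j$ uniformly and sets
$$p(x)=\frac{1+\epsilon x_j}2,\qquad q(x)=\frac14.$$
Since $\epsilon<1/2$, these are valid populations with overlap $1/4$. By (13), the two gaps are $0$ and $-\epsilon^2/(1-\epsilon^2)$. The shared information is at most the entropy of the population, which is $\log2+\frac12\log M\le I$.

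Under the fair-coin population, the one-worker likelihood ratios for coordinates $j$ and $j'$ have inner product $1+\frac32\epsilon^2\,\mathbf 1\{j=j'\}$. For $4n$ workers, the $\chi^2$ divergence of the second component from the first is therefore at most
$$M^{-1}\exp(6n\epsilon^2)\le\exp(-I/2)<1/16.$$
So the total variation is below $1/2$, and the KL divergence of the mixture from the fair-coin population is below one.

Lemma 3, keeping the terms from $3n$ to $4n-1$, gives $2n\{L^*(n)-L^*(3n)\}\le1$. The drop is thus at most $\Delta$. Equation 11 yields $\mathcal M\ge I/(48n)$.

### The middle term

We may assume $I\le n\Delta$, since otherwise $\sqrt{I\Delta/n}\le I/n$. Set
$$J=\left\lceil\sqrt{\log(8I)}\right\rceil,\qquad\kappa=\exp(J),\qquad d=\lceil n\Delta\kappa\rceil,\qquad\gamma=\sqrt{I/d}\le1.$$
Take $d$ rare histories, each with probability $1/(3n\kappa)$. Their total probability is at most $2\Delta/3$. One further history carries the remaining probability and has $e=\mu_0=1/2$. The constant predictors $1/2$ then have total loss within $\Delta$ of the true functions. So the drop is at most $\Delta$, whatever happens on the rare histories.

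**Construction.** Define a base distribution $\Pi_0$ independently across rare histories. At each one, draw $i\sim\mathrm{Bin}(J,1/2)$, set $p=p_i=\frac14+\frac i{2J}$, and independently draw $\mu_0$ uniformly from $[0,1]$. The two mechanisms are independent under $\Pi_0$.

Let $g=\mathbf 1_{[1/8,1/4]}-\mathbf 1_{[0,1/8)}$. Define $\Pi_+$ and $\Pi_-$ by multiplying the density at each rare history by
$$1\pm\gamma(-1)^i\,p_i\,g(p_i\mu_0).$$
Substituting $q=p_i\mu_0$ shows that this changes the expectation of a function $\phi(p,q)$ by
$$\pm\gamma\,2^{-J}\sum_{i=0}^J(-1)^i\binom Ji\int_0^{1/4}g(q)\,\phi(p_i,q)\,dq.\tag{14}$$
This is a finite difference of order $J$ in $p$, so it vanishes for polynomials of degree less than $J$. In particular, $\Pi_\pm$ are probability distributions.

Let $\Pi$ be their equal mixture. Mutual information is the smallest divergence from a product distribution. By convexity and the inequality $\mathrm{KL}\le\chi^2$ at each history,
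$$I(\omega;e)\le\mathrm{KL}(\Pi\|\Pi_0)\le d\gamma^2=I.$$

**The data distributions are close.** Condition on the $3n$ sampled histories. Under each of $\Pi_0$, $\Pi_+$, and $\Pi_-$, the observations at different histories are independent. If a history appears fewer than $J$ times, its likelihood is a polynomial of degree less than $J$. By (14), its observations then have the same distribution in all three cases.

At any other rare history, the likelihood ratio to $\Pi_0$ lies in $[1-\gamma,1+\gamma]$, which contributes divergence at most $\gamma^2$. The divergence of either data distribution from that of $\Pi_0$ is therefore at most
$$d\gamma^2\binom{3n}J(3n\kappa)^{-J}\le I\exp(-J^2)\le\frac18.$$
By Pinsker's inequality, the two data distributions are within total variation $1/2$.

**The gaps are far apart.** Of the terms in (13), only $q/p$ contributes to (14). We have $\int q\,g(q)\,dq=1/64$ and
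$$\sum_{i=0}^J(-1)^i\binom Ji\frac1{p_i}=\frac{J!\,(2J)^{-J}}{\prod_{i=0}^Jp_i}\ge2^{-J}\exp(-J).$$
The means of $\pi\psi$ under $\Pi_+$ and $\Pi_-$ thus differ by at least
$$\frac{2d\gamma}{3n\kappa}\cdot\frac{4^{-J}\exp(-J)}{64}\ge\frac{\exp(-3J)}{96}\sqrt{\frac{I\Delta}n}.$$
Under each component, the standard deviation of $\pi\psi$ is at most $\sqrt d/(3n\kappa)\le n^{-1/2}$.

Multiplying an estimator of $\psi$ by the sample fraction of women gives an estimator of $\pi\psi$ with at most $n^{-1/2}$ additional expected error. Equation 11 therefore gives
$$\mathcal M\ge\frac{\exp(-3J)}{384}\sqrt{\frac{I\Delta}n}-\frac2{\sqrt n}.$$
By (12), the subtracted term is at most $64\mathcal M$. Moving it to the left and using $J\le\sqrt{\log I}+3$ proves the bound for the middle term. Averaging the three lower bounds completes the proof. ∎
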